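# A Direct Proof of Strong Convergence for an Iteration for Variational Inequalities and Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Shahzad, and Asiri proved the strong convergence of a Hilbert space iteration for two variational inequalities and a fixed-point problem, assuming that a common solution exists. We give a short, self-contained proof of their theorem under the same hypotheses on the operators and parameters. These hypotheses make one step of the iteration a uniform strict contraction, so the error satisfies a single linear recursive inequality. The convergence, the uniqueness of the solution, and an error bound all follow from that inequality.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $(H,\langle\cdot,\cdot\rangle)$. Given operators $f,g:C\to H$ and $\varphi,T:C\to C$, put

$$
\begin{aligned}
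\mathrm{GVI}(C,f,\varphi)&=\{u\in C:\langle f(u),\varphi(x)-\varphi(u)\rangle\ge0\ \text{ for all }x\in C\},\\
\mathrm{VI}(C,g)&=\{u\in C:\langle g(u),x-u\rangle\ge0\ \text{ for all }x\in C\},
\end{aligned}
$$

and $\mathrm{Fix}(T)=\{u\in C:Tu=u\}$. The problem considered here is to approximate a point of

$$
\Theta=\mathrm{GVI}(C,f,\varphi)\cap\varphi^{-1}\big(\mathrm{VI}(C,g)\cap\mathrm{Fix}(T)\big).
$$

A version without $g$ was studied in [1]. Zhu, Shahzad, and Asiri [2, Theorem 6] treated the full problem for a Lipschitz pseudocontraction $T$ and an $L_1$-Lipschitz, relaxed $(\mu,\nu)$-cocoercive operator $g$ with $\nu>\mu L_1^2$. Their proof occupies formulas (19)–(88) of [2]. It shows that a series of residuals vanish, identifies weak cluster points by demiclosedness and two maximal monotonicity arguments, and concludes in two cases by sequence lemmas of Xu and Maingé.

The assumption on $g$ is known to be strong. Saeidi [3] pointed out that it makes $\mathrm{proj}_C(I-\gamma g)$ a strict contraction for $0<\gamma<2(\nu-\mu L_1^2)/L_1^2$, so that $\mathrm{VI}(C,g)$ is a single point. Estimates of this type had already been used to analyze other projection methods; see [4, 5].

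The closest earlier simplifications are those of Agarwal, Soori, and O'Regan [6, 7], which concern other algorithms. They keep the original proof until it yields a limit of the form $\|g(y_n)-g(p)\|\to0$, and then use the expansiveness of $g$. In [2], that limit is reached only at formula (53), inside the first of the two cases. This shortcut would therefore retain both the preceding residual estimates and the case distinction. We know of no earlier alternative proof of [2, Theorem 6] itself.

Our proof carries the contraction factor through the whole iteration. This factor is computed in [2, (26)], but it is replaced by $1$ in the next formula. Keeping it gives, for all large $n$,

$$
d_{n+1}\le r\,d_n+M\vartheta_n,\qquad 0<r<1,\quad \vartheta_n\to0,
$$

where $d_n=\|\varphi(x_n)-\varphi(u^\dagger)\|$ and $u^\dagger$ is any point of $\Theta$. The theorem follows at once. No residual limits, weak convergence, or case distinction are needed, and the only facts quoted without proof are the basic properties of the metric projection. The last step is the familiar stability of contractive iterations under small errors; see [8] for related results.

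## 2. Preliminaries

Let $\lambda,\vartheta,\mu,\nu,L$ be positive constants. We use the following terms for an operator $A:C\to H$, each inequality being required for all $u,v\in C$:

(i) *$L$-Lipschitz*: $\|Au-Av\|\le L\|u-v\|$ (also called *$L$-contractive* when $L<1$);

(ii) *$\lambda$-strongly monotone*: $\langle Au-Av,u-v\rangle\ge\lambda\|u-v\|^2$;

(iii) *$\vartheta$-inverse strongly $\varphi$-monotone*: $\langle Au-Av,\varphi(u)-\varphi(v)\rangle\ge\vartheta\|Au-Av\|^2$;

(iv) *relaxed $(\mu,\nu)$-cocoercive*: $\langle Au-Av,u-v\rangle\ge-\mu\|Au-Av\|^2+\nu\|u-v\|^2$;

(v) *pseudocontractive*: $\|Au-Av\|^2\le\|u-v\|^2+\|(I-A)u-(I-A)v\|^2$.

Expanding the square shows that (v) is equivalent to $\langle (I-A)u-(I-A)v,u-v\rangle\ge0$.

The metric projection $\mathrm{proj}_C:H\to C$ is $1$-Lipschitz. A point $p\in C$ equals $\mathrm{proj}_C[x]$ exactly when

$$
\langle x-p,w-p\rangle\le0\quad\text{for all }w\in C. \tag{1}
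$$

For $x,e\in H$ and $s\ge0$, expanding $\|x-se\|^2$ gives

$$
2\langle x,e\rangle\ge s\|e\|^2\quad\Longrightarrow\quad\|x-se\|\le\|x\|. \tag{2}
$$

The following estimate goes back to Ishikawa [9], and a sharper form is quoted as Lemma 1 in [2]. We prove it from the monotonicity of $I-T$, in the manner of the usual analysis of the extragradient method [10].

**Lemma 1.** *Suppose that $T:C\to C$ is $L$-Lipschitz and pseudocontractive, $p\in\mathrm{Fix}(T)$, and $0\le s\le t\le1/(\sqrt{1+L^2}+1)$. Then, for every $u\in C$,*

$$
\big\|(1-s)u+sT[(1-t)u+tTu]-p\big\|\le\|u-p\|.
$$

*Proof.* Put

$$
a=u-Tu,\qquad v=u-ta\in C,\qquad b=v-Tv,\qquad e=u-Tv=ta+b.
$$

The claim is that $\|u-p-se\|\le\|u-p\|$. Pseudocontractivity gives $\langle u-p,a\rangle\ge0$ and $\langle v-p,b\rangle\ge0$, so

$$
\langle u-p,e\rangle=t\langle u-p,a\rangle+\langle v-p,b\rangle+t\langle a,b\rangle\ge t\langle a,b\rangle.
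$$

We have $\|e-a\|=\|Tu-Tv\|\le Lt\|a\|$, and squaring $t\sqrt{1+L^2}\le1-t$ gives $L^2t^2\le1-2t$. Since $b=e-ta$, it follows that

$$
2\langle a,b\rangle=\|e\|^2+(1-2t)\|a\|^2-\|e-a\|^2\ge\|e\|^2.
$$

Thus $2\langle u-p,e\rangle\ge t\|e\|^2\ge s\|e\|^2$, and (2) applies. ∎

## 3. Main Results

We adopt the standing assumptions of [2]:

(i) $\phi:C\to C$ is $\rho$-contractive;

(ii) $\varphi:C\to C$ is onto, weakly continuous, and $\lambda$-strongly monotone;

(iii) $f:C\to H$ is $\vartheta$-inverse strongly $\varphi$-monotone;

(iv) $g:C\to H$ is $L_1$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive;

(v) $T:C\to C$ is pseudocontractive and $L_2$-Lipschitz, where $L_2>1$.

The parameters satisfy $\vartheta_n,\varsigma_n,\lambda_n,\tau_n\in[0,1]$ and $\kappa_n,\gamma_n>0$.

**Algorithm 2** ([2, Algorithm 5]). Starting from any $x_0\in C$, compute for $n\ge0$

$$
\begin{cases}
u_n=\vartheta_n\phi(x_n)+(1-\vartheta_n)\,\mathrm{proj}_C[\varphi(x_n)-\kappa_nf(x_n)],\\
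y_n=(1-\varsigma_n)u_n+\varsigma_nT[(1-\lambda_n)u_n+\lambda_nTu_n],\\
z_n=\mathrm{proj}_C[y_n-\gamma_ng(y_n)],\\
\varphi(x_{n+1})=(1-\tau_n)\varphi(x_n)+\tau_nz_n.
\end{cases}
$$

By (ii) and the Cauchy–Schwarz inequality,

$$
\lambda\|u-v\|\le\|\varphi(u)-\varphi(v)\|\quad\text{for all }u,v\in C. \tag{3}
$$

Hence $\varphi$ is a bijection of the convex set $C$, and the iterates are well defined and lie in $C$.

The next statement is [2, Theorem 6], with the uniqueness of the solution made explicit.

**Theorem 3.** *In addition to (i)–(v), let $\Theta\ne\emptyset$ and let the parameters satisfy*

*(C1) $\vartheta_n\to0$ and $\sum_n\vartheta_n=\infty$;*

*(C2) $0<a_1<\varsigma_n<c_1<\lambda_n<b_1<1/(\sqrt{1+L_2^2}+1)$ for all $n$;*

*(C3) $\nu>\mu L_1^2$ and $0<a_2\le\gamma_n\le b_2<2(\nu-\mu L_1^2)/L_1^2$ for all $n$;*

*(C4) $0<\liminf_n\tau_n\le\limsup_n\tau_n<1$;*

*(C5) $0<\rho<\lambda<2\vartheta$ and $0<\liminf_n\kappa_n\le\limsup_n\kappa_n<2\vartheta$.*

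*Then $\Theta$ consists of one point $u^\dagger$, and the sequence $\{x_n\}$ of Algorithm 2 converges to $u^\dagger$ in norm. In particular,*

$$
\langle\phi(u^\dagger)-\varphi(u^\dagger),\varphi(x^\dagger)-\varphi(u^\dagger)\rangle\le0\quad\text{for all }x^\dagger\in\Theta. \tag{4}
$$

*Proof.* Take any $u^\dagger\in\Theta$ and put

$$
p=\varphi(u^\dagger),\qquad d_n=\|\varphi(x_n)-p\|,\qquad M=\|\phi(u^\dagger)-p\|.
$$

Since $\varphi(C)=C$, the definition of $\Theta$ and (1) give

$$
p=\mathrm{proj}_C[p-\kappa_nf(u^\dagger)]=Tp=\mathrm{proj}_C[p-\gamma_ng(p)]. \tag{5}
$$

By (C4) and (C5), there are $\tau\in(0,1)$ and $N$ such that $\tau_n\ge\tau$ and $\kappa_n\le2\vartheta$ for $n\ge N$. For such $n$, we estimate the four lines of the algorithm in turn.

*First line.* By (5), assumption (iii), and (2),

$$
\big\|\mathrm{proj}_C[\varphi(x_n)-\kappa_nf(x_n)]-p\big\|\le\big\|\varphi(x_n)-p-\kappa_n\big(f(x_n)-f(u^\dagger)\big)\big\|\le d_n.
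$$

Also, $\|\phi(x_n)-p\|\le\rho\|x_n-u^\dagger\|+M\le d_n+M$, by (3) and $\rho<\lambda$. Therefore $\|u_n-p\|\le d_n+M\vartheta_n$.

*Second line.* Lemma 1 and (C2) give $\|y_n-p\|\le\|u_n-p\|$.

*Third line.* This is the contraction estimate of [3]. With $\sigma=\nu-\mu L_1^2$, assumption (iv) gives $\langle g(y_n)-g(p),y_n-p\rangle\ge\sigma\|y_n-p\|^2$. By (C3), we can fix $q\in(0,1)$ with $q^2\ge1-a_2(2\sigma-b_2L_1^2)$. Then (5) yields

$$
\begin{aligned}
\|z_n-p\|^2&\le\big\|y_n-p-\gamma_n\big(g(y_n)-g(p)\big)\big\|^2\\
&\le\big[1-\gamma_n(2\sigma-\gamma_nL_1^2)\big]\|y_n-p\|^2\le q^2\|y_n-p\|^2.
\end{aligned}
$$

*Fourth line.* Put $r=1-\tau(1-q)\in(0,1)$. The three estimates combine to give

$$
d_{n+1}\le(1-\tau_n)d_n+\tau_nq\,(d_n+M\vartheta_n)\le r\,d_n+M\vartheta_n. \tag{6}
$$

Iterating (6) and using (3), we obtain

$$
\lambda\|x_n-u^\dagger\|\le d_n\le r^{\,n-m}d_m+\frac{M}{1-r}\,\sup_{k\ge m}\vartheta_k\qquad(n\ge m\ge N). \tag{7}
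$$

Letting first $n\to\infty$ and then $m\to\infty$ shows that $x_n\to u^\dagger$. The sequence $\{x_n\}$ does not depend on the choice of $u^\dagger\in\Theta$, so $\Theta=\{u^\dagger\}$. Hence (4) holds with equality. ∎

**Remark 4.** The proof does not use the weak continuity of $\varphi$, nor any of the conditions $\sum_n\vartheta_n=\infty$, $\limsup_n\tau_n<1$, $\liminf_n\kappa_n>0$, $\lambda<2\vartheta$, and $L_2>1$. From (C2) it uses only $\varsigma_n\le\lambda_n\le1/(\sqrt{1+L_2^2}+1)$.

The choices $\varphi=I$ and $T=I$ recover Corollaries 8 and 10 of [2], respectively. Inequality (7) also gives a rate of convergence.

**Corollary 5.** *Under the hypotheses of Theorem 3, if $\vartheta_n=O(n^{-\alpha})$ for some $\alpha\in(0,1]$, then $\|x_n-u^\dagger\|=O(n^{-\alpha})$.*

*Proof.* The sequence $\{d_m\}$ is bounded, so it suffices to take $m=\lfloor n/2\rfloor$ in (7). ∎

Since the divergence of $\sum_n\vartheta_n$ is not needed, the term containing $\phi$ can be removed altogether.

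**Algorithm 6.** Run Algorithm 2 with its first line replaced by

$$
u_n=\mathrm{proj}_C[\varphi(x_n)-\kappa_nf(x_n)].
$$

**Corollary 7.** *Assume (ii)–(v), $\Theta\neq\emptyset$, (C2)–(C4), and $\limsup_n\kappa_n<2\vartheta$. Then $\Theta$ consists of one point $u^\dagger$, and the sequence of Algorithm 6 satisfies $\|x_n-u^\dagger\|=O(r^n)$ for some $r\in(0,1)$.*

*Proof.* In the proof of Theorem 3, the first line now gives $\|u_n-p\|\le d_n$, and the other estimates are unchanged. Thus (6) becomes $d_{n+1}\le r\,d_n$ for $n\ge N$. The rate follows from (3), and uniqueness follows as before. ∎

## Data Availability

This work is theoretical and involves no data.
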